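\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3.2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Linear growth of the critical moment in Stochastic Recurrence Equations by means of a block decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear regression, Stochastic Gradient Descent is an affine recursion $X_n=A_nX_{n-1}+B_n$ with independent and identically distributed coefficients. Damek and Mentemeier \cite{DM} used the spectral theory of irreducible-proximal matrices to study its moment of order $\alpha$, the tail index. Their main theorem states that this moment grows linearly in $n$. We give a short, self-contained proof that uses no transfer operators and assumes only that the matrices have no common invariant subspace. We also give a short proof of their theorem on the dependence of $\alpha$ on the step size.
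\end{abstract}

\section{Introduction}

\subsubsection*{Stochastic Gradient Descent}

Suppose that a vector $x\in\R^d$ is to be fitted to data $(a,y)\in\R^d\times\R$ under the loss $\frac12(a^\top x-y)^2$. At time $n$, Stochastic Gradient Descent draws a fresh batch $(a_{i,n},y_{i,n})_{1\le i\le b}$ and moves against the averaged gradient, with step size $\eta$. The gradient is affine in $x$, so the iterates satisfy
\begin{equation}\label{eq:SRE}
X_n=A_nX_{n-1}+B_n,
\end{equation}
where the pairs
\[
A_n=\Id-\frac{\eta}{b}\sum_{i=1}^b a_{i,n}a_{i,n}^\top,\qquad B_n=\frac{\eta}{b}\sum_{i=1}^b y_{i,n}a_{i,n}
\]
are independent and identically distributed (i.i.d.). By results of Kesten \cite{Kesten} and of Guivarc'h and Le Page \cite{GL}, the stationary law of such a recursion typically has a power tail with some index $\alpha$. This was proposed in \cite{GSZ,HM} as an explanation for heavy tails in learning algorithms.

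\subsubsection*{Summary of results}

The stationary moment of order $\alpha$ is infinite. How fast does $\E|X_n|^\alpha$ diverge? A polynomial upper bound was given in \cite{GSZ}. Linear growth was obtained in \cite{BDZ} for scalars and for similarities. The main theorem of Damek and Mentemeier \cite[Theorem 3.3]{DM} asserts linear growth for invertible matrices that are strongly irreducible and proximal and preserve no cone.

Their argument takes from \cite[Theorems 2.6 and 2.16, Lemma 2.8]{GL} a positive eigenfunction of a transfer operator on the sphere, together with its representation by an eigenmeasure of the transposed operator. It then shows that the increments of the moment weighted by this eigenfunction converge to a constant. The lower bound requires in addition that this constant is not zero.\footnote{This step is missing in the arXiv version of \cite{DM}, to which all our references point. The proof there does not use the hypothesis $\P(Ax+B=x)<1$, without which the lower bound is false. The proof below includes the lower bound.} Positivity of such constants usually takes a separate argument even for $d=1$; see \cite{BD,Goldie}.

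We prove the theorem, under weaker assumptions, by adding a whole block of steps at a time; see Theorem \ref{th:main}. Let $M_n=\E|X_n|^\alpha$, with $X_0=0$. We show that
\begin{equation}\label{eq:key}
c\,M_m-K\ \le\ M_{n+m}-M_n\ \le\ c^{-1}M_m+K,
\end{equation}
where $c,K>0$ depend on neither $n$ nor $m$. The choice $m=1$ gives the upper bound. The lower bound needs just one $m$ with $cM_m>K$, so it suffices that $(M_m)$ is unbounded, and this follows from uniform integrability. There is no eigenfunction to construct, no limiting constant to examine and no case distinction on $\alpha$. We use no result of \cite{DM} or \cite{GL}, and no tail asymptotics.

The other result highlighted in \cite{DM} describes $\alpha$ as a function of the step size in rotation invariant models. We reprove it as Theorem \ref{th:index}, again with fewer assumptions.

Section \ref{sect:prelim} fixes the notation and proves the estimates on matrix products that we need. The results are stated in Section \ref{sect:results} and proved in Sections \ref{sect:moments} and \ref{sect:index}, which are independent of each other.

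\section{Notation, Assumptions and Preliminaries}\label{sect:prelim}

We write $|\cdot|$ for the Euclidean norm on $\R^d$, $\norm{\cdot}$ for the operator norm and $e_1,\dots,e_d$ for the standard basis. The letter $C$ denotes finite constants that may change from line to line and never depend on a time index.

\subsubsection*{Stochastic Recurrence Equations}

Let $(A_n,B_n)_{n\ge1}$ be i.i.d.\ copies of $(A,B)$, where $A$ is a random real $d\times d$ matrix and $B$ is a random vector in $\R^d$. The two may be dependent. Put $\Pi_0=\Id$, $R_0=0$ and
\[
\Pi_n=A_1\cdots A_n,\qquad R_n=\sum_{j=1}^n\Pi_{j-1}B_j .
\]
If $X_0$ is independent of the coefficients, then the solution $X_n$ of \eqref{eq:SRE} has the law of $R_n+\Pi_nX_0$. A superscript $(n)$ means that all indices are shifted by $n$. Thus
\begin{equation}\label{eq:block}
R_{n+m}=R_n+\Pi_nR_m^{(n)},
\end{equation}
where $R^{(n)}_m$ is a copy of $R_m$ that is independent of $(R_n,\Pi_n)$. If $s>0$ and $\E\norm{A}^s<\infty$, the moment growth rate and the top Lyapunov exponent are
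\[
k(s)=\lim_{n\to\infty}\big(\E\norm{\Pi_n}^s\big)^{1/n},\qquad
\gamma=\lim_{n\to\infty}\frac1n\log\norm{\Pi_n}\quad\text{a.s.}
\]
We use the assumption $\gamma<0$ only through its consequence $\Pi_n\to0$ a.s.

\subsubsection*{Geometric Assumptions}

The only geometric assumption in the main theorem is irreducibility:
\begin{equation}\label{irr}\tag{irr}
\text{there is no subspace $\{0\}\ne W\subsetneq\R^d$ with $AW\subset W$ a.s.}
\end{equation}
Condition (i-p-nc) of \cite{DM} concerns the closed semigroup $G_A$ generated by the support of $A$. It requires that $G_A$ consists of invertible matrices, contains a proximal matrix, and preserves neither a cone nor a finite union of nonzero proper subspaces. This implies \eqref{irr}: if $AW\subset W$ a.s., then the closed semigroup $\{g: gW\subset W\}$ contains $G_A$.

\subsubsection*{Preliminaries}

Estimates of the following kind are known; for irreducible-proximal matrices see \cite[Lemma 2.8]{GL}. We prove them directly, by an averaged form of the quasi-multiplicativity of irreducible families of matrices. That idea is taken from Feng \cite[Proposition 2.8]{Feng}; see also \cite{FK} and the related work of Protasov \cite{Protasov}.

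\begin{proposition}\label{prop:products}
Assume \eqref{irr} and $\gamma<0$. Let $\alpha>0$ satisfy $\E\norm{A}^\alpha<\infty$ and $k(\alpha)=1$. Then there is $c>0$ such that for all $n\ge0$ and $x\in\R^d$,
\begin{equation}\label{eq:critical}
\E|\Pi_nx|^\alpha\ge c|x|^\alpha,\qquad \E\norm{\Pi_n}^\alpha\le c^{-1}.
\end{equation}
For each $q\in(0,\alpha)$ there are $C<\infty$ and $\rho\in(0,1)$ such that for all $n\ge0$,
\begin{equation}\label{eq:decay}
\E\norm{\Pi_n}^q\le C\rho^n .
\end{equation}
\end{proposition}

\begin{proof}
The sequence $u_n=\E\norm{\Pi_n}^\alpha$ is submultiplicative, so $u_n\ge k(\alpha)^n=1$. For a matrix $g$ and a vector $x$, let
\[
F(g,x)=\sum_{j\ge0}\frac{\E|g\Pi_jx|^\alpha}{2^{j+1}u_j}.
\]
This function is continuous by dominated convergence. Fix $g\neq0$. The zeros of $F(g,\cdot)$ form the subspace
\[
W=\{x:\ g\Pi_jx=0\text{ a.s.\ for all }j\ge0\}\subset\ker g\neq\R^d .
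\]
If $x\in W$, then $g\Pi_jA_{j+1}x=0$ a.s.\ for all $j$, so $Ax\in W$ a.s.\ by Fubini's theorem. Applying this to a basis of $W$, we get $W=\{0\}$ from \eqref{irr}. By compactness and homogeneity, there is thus $c>0$ with $F(g,x)\ge c\norm{g}^\alpha|x|^\alpha$ for all $g$ and $x$.

Integrate this inequality in $g$ with respect to the law of $\Pi_n$. Since $\E|\Pi_{n+j}x|^\alpha\le u_j\,\E|\Pi_nx|^\alpha$, we obtain
\[
c\,u_n|x|^\alpha\ \le\ \sum_{j\ge0}\frac{\E|\Pi_{n+j}x|^\alpha}{2^{j+1}u_j}\ \le\ \E|\Pi_nx|^\alpha .
\]
This gives the first bound in \eqref{eq:critical}. Applied successively to $\ell$ independent blocks of length $n$, it also gives $(cu_n)^\ell\le\E|\Pi_{\ell n}e_1|^\alpha\le u_{\ell n}$. Taking $\ell$-th roots and letting $\ell\to\infty$ yields $cu_n\le k(\alpha)^n=1$, which is the second bound.

Finally, $\norm{\Pi_n}^q$ tends to $0$ a.s.\ and is bounded in $L^{\alpha/q}$, hence uniformly integrable. So $\E\norm{\Pi_N}^q<1$ for some $N$, and \eqref{eq:decay} follows by submultiplicativity.
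\end{proof}

If also $\E|B|^\alpha<\infty$, then \eqref{eq:decay} with some $q\le1$ gives $\sum_j\E|\Pi_{j-1}B_j|^q<\infty$. Hence $R=\lim_nR_n$ exists a.s., and \eqref{eq:block} yields $R=R_n+\Pi_nR^{(n)}$.

\section{Main results}\label{sect:results}

\subsection{Growth of the critical moment}

\begin{theorem}\label{th:main}
Assume \eqref{irr}, $\gamma<0$ and $\P(Ax+B=x)<1$ for every $x\in\R^d$. Let $\alpha>0$ satisfy $\E\norm{A}^\alpha<\infty$, $k(\alpha)=1$ and $\E|B|^\alpha<\infty$. Then
\[
0<\liminf_{n\to\infty}\frac1n\E|R_n|^\alpha\le\limsup_{n\to\infty}\frac1n\E|R_n|^\alpha<\infty .
\]
\end{theorem}

\begin{remark}
This is \cite[Theorem 3.3]{DM} with (i-p-nc) weakened to \eqref{irr}. The moment assumptions are the same; in particular, nothing is assumed beyond order $\alpha$. By \eqref{eq:critical}, the conclusion carries over to $\E|X_n|^\alpha$ whenever $\E|X_0|^\alpha<\infty$. The absence of a fixed point is necessary: if $Ax+B=x$ a.s., then $R_n=x-\Pi_nx$ is bounded in $L^\alpha$.
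\end{remark}

\subsection{The tail index as a function of $\xi$}

Let $A=\Id-\xi H$, where $\xi>0$ plays the role of $\eta/b$ and $H$ is a random symmetric matrix. Call $H$ \emph{rotation invariant} if $oHo^\top$ has the law of $H$ for every orthogonal matrix $o$. Put
\[
h(\xi,s)=\E|(\Id-\xi H)e_1|^s,\qquad U=\{\xi>0:\ \E\log|(\Id-\xi H)e_1|<0\}.
\]
Rotation invariance gives $\E|Ax|^s=h(\xi,s)|x|^s$, and so $\E|\Pi_nx|^s=h(\xi,s)^n|x|^s$. Since $|ge_1|\le\norm{g}\le d\max_i|ge_i|$, this recovers the formula $k(s)=h(\xi,s)$ of \cite[Theorem 3.6]{DM}. The exponent $\alpha$ is therefore a root of $h(\xi,\cdot)=1$.

\begin{theorem}\label{th:index}
Let $H$ be rotation invariant with unbounded support. Assume that $\E\norm{H}^s<\infty$ for all $s>0$ and that $\E\langle He_1,e_1\rangle>0$. Then for each $\xi\in U$ the equation $h(\xi,s)=1$ has exactly one root $s=\alpha(\xi)>0$. Moreover:
\begin{enumerate}
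\item There is exactly one $\xi_1>0$ with $h(\xi_1,1)=1$. We have $(0,\xi_1]\subset U$, and $\alpha(\xi)>1$ for $0<\xi<\xi_1$.
\item On $(0,\xi_1)$ the function $\alpha$ is continuously differentiable with $\alpha'<0$. It tends to $\infty$ as $\xi\downarrow0$ and to $1$ as $\xi\uparrow\xi_1$.
\item If $\xi\in U$ and $\xi>\xi_1$, then $\alpha(\xi)<1$.
\end{enumerate}
\end{theorem}

\begin{remark}
This contains \cite[Theorem 3.8]{DM}, which also assumes invertibility, proximality and negative moments of $\langle He_2,e_1\rangle$. The Gaussian case goes back to \cite{GSZ}. As in those papers, the tools are convexity and the implicit function theorem. The proof becomes shorter by using the monotonicity of $L^s$-norms, and by differentiating $v\mapsto|v|^s$ directly, whose gradient has no singularity for $s>1$.
\end{remark}

\section{Finite Iterations: Proof of Theorem \ref{th:main}}\label{sect:moments}

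Some of the ideas below have precedents. The splitting inequality in Step 1 is of the kind used by Brezis and Lieb \cite{BL}. The comparison with an independent copy in Step 2 is a form of the symmetrization used for tail constants in \cite{Goldie}. Deducing that a constant is positive from the divergence of a moment is the strategy of \cite{BDGHU,BDMM}, where it is carried out for tail constants by holomorphic continuation. Here \eqref{eq:key} takes the place of that continuation.

\begin{proof}[Proof of Theorem \ref{th:main}]
Write $M_n=\E|R_n|^\alpha$, which is finite for every $n$.

\medskip\noindent\textbf{Step 1}: We prove \eqref{eq:key}. Let $\delta=\min\{1,\alpha/2\}$. For all $x,y\in\R^d$,
\begin{equation}\label{eq:split}
\big||x+y|^\alpha-|x|^\alpha-|y|^\alpha\big|\le C\big(|x|^{\alpha-\delta}|y|^\delta+|x|^\delta|y|^{\alpha-\delta}\big).
\end{equation}
Indeed, by symmetry and homogeneity we may take $|y|\le|x|=1$. As $|r^\alpha-1|\le C|r-1|$ for $r\in[0,2]$, the left side is then at most $C|y|+|y|^\alpha\le(C+1)|y|^\delta$.

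We apply \eqref{eq:split} to $x=R_n$ and $y=R_{n+m}-R_n$, so we have to bound two mixed moments. Let $p,q>0$ with $p+q=\alpha$, and put $T_j=|\Pi_{j-1}B_j|$. For $i<j$,
\[
T_i^pT_j^q\ \le\ \norm{\Pi_{i-1}}^\alpha\cdot\big(|B_i|^p\norm{A_i}^q\big)\cdot\norm{A_{i+1}\cdots A_{j-1}}^q\cdot|B_j|^q .
\]
The four factors are independent, and the second is at most $|B_i|^\alpha+\norm{A_i}^\alpha$. Proposition \ref{prop:products} therefore gives
\[
\E\, T_i^pT_j^q\le C\rho^{j-i}.
\]
Choose $\lambda>1$ with $\lambda^\alpha\rho<1$. Comparison with a geometric series shows that
\[
|R_n|\le C\max_{1\le i\le n}\lambda^{n-i}T_i,\qquad |R_{n+m}-R_n|\le C\max_{n<j\le n+m}\lambda^{j-n}T_j .
\]
At most $\ell$ pairs $i\le n<j$ have $j-i=\ell$. Hence
\[
\E\big[|R_n|^p|R_{n+m}-R_n|^q\big]\le C\sum_{1\le i\le n<j}\lambda^{\alpha(j-i)}\,\E\, T_i^pT_j^q\le C\sum_{\ell\ge1}\ell(\lambda^\alpha\rho)^\ell<\infty .
\]
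Use this for $q=\delta$ and $q=\alpha-\delta$. By \eqref{eq:split} and \eqref{eq:block}, there is $K<\infty$ such that
\begin{equation}\label{eq:additive}
\big|M_{n+m}-M_n-\E|\Pi_nR_m^{(n)}|^\alpha\big|\le K\qquad\text{for all }n,m\ge0,
\end{equation}
the cases $n=0$ and $m=0$ being trivial. Since $R_m^{(n)}$ is independent of $\Pi_n$, \eqref{eq:critical} gives $cM_m\le\E|\Pi_nR_m^{(n)}|^\alpha\le c^{-1}M_m$. This proves \eqref{eq:key}.

\medskip\noindent\textbf{Step 2}: The sequence $(M_n)$ is unbounded. Suppose not. Then $\E|R|^\alpha<\infty$ by Fatou's lemma. Let $R'$ be a copy of $R$ that is independent of all the $(A_j,B_j)$, and set
\[
D_n=R-(R_n+\Pi_nR')=\Pi_n(R^{(n)}-R').
\]
The first expression shows that $D_n\to0$ a.s. It also writes $D_n$ as the difference of two vectors with the law of $R$, so the variables $|D_n|^\alpha$ are uniformly integrable. By the second expression and \eqref{eq:critical},
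\[
c\,\E|R-R'|^\alpha\le\E|D_n|^\alpha\longrightarrow0 .
\]
Thus $R$ equals an independent copy of itself, and so it is a.s.\ a constant $x$. Now $R=A_1R^{(1)}+B_1$ reads $x=A_1x+B_1$ a.s., which was excluded.

\medskip\noindent\textbf{Step 3}: By Step 2, we can fix $m$ with $cM_m\ge K+1$. Then \eqref{eq:key} gives $M_{n+m}\ge M_n+1$ and $M_{n+1}\le M_n+c^{-1}M_1+K$ for all $n\ge0$. Consequently,
\[
\lfloor n/m\rfloor\ \le\ M_n\ \le\ (c^{-1}M_1+K)\,n.\qedhere
\]
\end{proof}

\begin{remark}
Suppose in addition that $d=1$, or that $A=\Id-\xi H$ with $H$ rotation invariant. Then $\E|\Pi_nx|^\alpha=|x|^\alpha$, and \eqref{eq:additive} says that $M_n+K$ is subadditive and $M_n-K$ is superadditive. By Fekete's lemma, $\kappa=\lim_n M_n/n>0$ exists and $|M_n-\kappa n|\le K$ for all $n$.
\end{remark}

\section{The shape of the tail index function: Proof of Theorem \ref{th:index}}\label{sect:index}

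\begin{proof}[Proof of Theorem \ref{th:index}]
Let $Z=He_1$, so that $h(\xi,s)=\E|e_1-\xi Z|^s$. All moments of $|Z|$ are finite. Moreover, $Z$ is unbounded, because $\norm{H}\le\sum_i|He_i|$ and each $|He_i|$ has the law of $|Z|$.

\medskip\noindent\textbf{Step 1}: Fix $\xi>0$. By the standard properties of $L^s$-norms of an unbounded variable, $s\mapsto h(\xi,s)^{1/s}$ is continuous and strictly increasing on $(0,\infty)$. Its limits at $0$ and $\infty$ are $\exp(\E\log|e_1-\xi Z|)$ and $\infty$. Hence $\xi\in U$ if and only if $h(\xi,s)\le1$ for some $s>0$. In that case there is a unique root $\alpha(\xi)$, and
\begin{equation}\label{eq:sign}
h(\xi,s)-1\ \text{ has the sign of }\ s-\alpha(\xi).
\end{equation}

\noindent\textbf{Step 2}: Fix $s\ge1$. The function $h(\cdot,s)$ is convex on $[0,\infty)$, equals $1$ at $0$ and tends to $\infty$. By dominated convergence, its right derivative at $0$ is $-s\E\langle Z,e_1\rangle<0$. So there is $\xi_s>0$ such that, for $\xi>0$,
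\begin{equation}\label{eq:sign2}
h(\xi,s)-1\ \text{ has the sign of }\ \xi-\xi_s .
\end{equation}
For $s=1$, this and Step 1 prove assertions 1 and 3. For $s>1$ they give $\xi_s\in U$ and $\alpha(\xi_s)=s$, and hence $\xi_s<\xi_1$. Thus $\alpha$ maps $(0,\xi_1)$ onto $(1,\infty)$.

\medskip\noindent\textbf{Step 3}: The function $(v,s)\mapsto|v|^s$ is continuously differentiable on $\R^d\times(1,\infty)$. Its gradient in $v$ has norm $s|v|^{s-1}$ and its derivative in $s$ is $|v|^s\log|v|$; both vanish at $v=0$. Since $|Z|$ has all moments, dominated convergence shows that $h$ is continuously differentiable on $(0,\infty)\times(1,\infty)$.

Let $0<\xi<\xi_1$. The function $h$ is convex in each variable there. By \eqref{eq:sign} and \eqref{eq:sign2}, it drops below $1$ when either coordinate of $(\xi,\alpha(\xi))$ is slightly decreased. So both partial derivatives are positive at this point. By the implicit function theorem and the uniqueness of the root, $\alpha$ is continuously differentiable on $(0,\xi_1)$ with $\alpha'=-\partial_\xi h/\partial_sh<0$. A decreasing map of $(0,\xi_1)$ onto $(1,\infty)$ has the limits stated in assertion 2.
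\end{proof}

\end{document}
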